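# Minimax detection for $l_q^n$-balls with $l_p^n$-balls removed when the noise level is unknown

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* Primary 62G10; Secondary 62G20.

*Key words and phrases:* minimax hypothesis testing, unknown variance, moment problem, Hermite polynomials.

## Abstract

Ingster (1998) found the asymptotics of the minimax error for detecting a Gaussian mean that lies in an $l_q^n$-ball and outside an $l_p^n$-ball. His noise level is known, and his least favorable priors are products of three-point measures. We study how far these results extend to an unknown noise level.

Let $p>q$, and let the error for known noise have a nontrivial limit. The limit becomes strictly worse if the amplitude $b_n$ determined by the radii is bounded. It is unchanged if $b_n\to\infty$, under the condition on the number of spikes that Ingster's theorems require.

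We also find what replaces his asymptotics. Suppose that the ratio of the normalized radii converges. Below a Gaussian threshold, detection is impossible at any signal strength. Above it, between consecutive thresholds given by a moment problem, the critical radius is $n^{-1/(4m)}$ for an integer $m$. Infinitely many $m$ occur unless $p=q$ or both $p,q$ are even integers.

If $p>q$, the ratio tends to infinity and $b_n$ is bounded, we obtain the sharp asymptotics of the error for all radii. The extremal priors then combine sparse spikes with a dense layer that cancels their low Hermite moments.

## 1 Introduction

### 1.1 Setting

We observe $x=\sigma(v+\xi)\in R^n$. Here $\xi$ is a standard Gaussian vector, and both $\sigma>0$ and $v\in R^n$ are unknown. Write $\|v\|_t=(n^{-1}\sum_i|v_i|^t)^{1/t}$ for vectors and $\|Y\|_t=(E|Y|^t)^{1/t}$ for random variables, with the usual meaning for $t=\infty$. Fix $p\in(0,\infty)$ and $q\in(0,\infty]$. The hypothesis $v=0$ is tested against

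$$v\in V_n=V_n(\lambda_n,\nu_n)=\{v:\ \|v\|_p\ge\lambda_n,\ \|v\|_q\le\nu_n\}.\tag{1.1}$$

The two balls thus have radii $R_{1,n}=n^{1/p}\lambda_n$ and $R_{2,n}=n^{1/q}\nu_n$. We assume that $V_n$ is nonempty.

For $\alpha\in(0,1)$ put

$$\beta_n^*(\alpha)=\inf_\psi\ \sup_{\sigma>0,\ v\in V_n}E_{\sigma,v}(1-\psi),$$

where the infimum is over tests with $\sup_\sigma E_{\sigma,0}\psi\le\alpha$. Let $\beta_n(\alpha)$ be the same quantity when $\sigma=1$ is known. Then $\beta_n(\alpha)\le\beta_n^*(\alpha)\le1-\alpha$.

Put $\rho_n=\lambda_n/\nu_n$. For $p>q$ define $b_n$ and $h_n$ by

$$h_nb_n^p=\lambda_n^p,\qquad h_nb_n^q=\nu_n^q,\qquad\text{so that}\quad b_n=\lambda_n\rho_n^{\,q/(p-q)}.\tag{1.2}$$

Throughout, $Z$ is standard Gaussian with distribution function $\Phi$, and $\Phi(t_\alpha)=1-\alpha$. Also $\mu_j=EZ^{2j}=(2j-1)!!$ and $\varepsilon=n^{-1/2}$. Limits are taken as $n\to\infty$, and the index $n$ is often dropped.

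### 1.2 Discussion

Let $\sigma$ be known and $p>q$. If $b_n=O(1)$, then by Ingster (1998, Section 1.2), who uses a lemma of Suslina (1996),

$$\beta_n(\alpha)=\Phi(t_\alpha-u_n^0)+o(1),\qquad (u_n^0)^2=nh^2(\cosh b^2-1)=n\sum_{j\ge1}\frac{(hb^{2j})^2}{(2j)!}.\tag{1.3}$$

Here $b=\max(\lambda_n,b_n,b^{(p)})$, the constant $b^{(p)}\ge0$ depends only on $p$, and $h=(\lambda_n/b)^p$. The least favorable prior is the $n$-th power of

$$\pi(b,h)=(1-h)\delta_0+\tfrac h2(\delta_b+\delta_{-b}).$$

For $b_n\to\infty$, Theorems 1–3 of the same paper give Gaussian, infinitely divisible or degenerate limits.

Formula (1.3) comes from minimizing $\sum_{j\ge1}M_j^2/(2j)!$ over one-dimensional priors with even moments $M_j$. If $\sigma$ is unknown, a Gaussian signal looks like additional noise. The functional to be minimized becomes

$$\sum_{j\ge2}\frac{(M_j-\mu_jM_1^j)^2}{(2j)!}.\tag{1.4}$$

It is not convex, and adding signal can decrease it. Thus room left in the $l_q$-ball can be used to conceal the signal that the $l_p$-constraint requires.

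The closest earlier work that we know is Carpentier and Verzelen (2019). For $k$-sparse signals, $l_2$-separation and unknown $\sigma$, they found the squared critical radius $(k\sqrt n)^{1/2}$ when $\sqrt n<k\le cn$. They also showed that the radius is of larger order for denser signals. Ingster, Tsybakov and Verzelen (2010) gave conditions under which the detection boundary in highly sparse regression does not depend on knowledge of $\sigma$. These results concern exact sparsity, and radii rather than limits of the error. We know of no earlier counterpart of the infinite sequence of rates in Theorem 1, or of the formula in Theorem 2.

Several of our tools are borrowed.

- Lower bounds by moment matching follow Lepski, Nemirovski and Spokoiny (1999).
- Gauss quadrature was used to confuse a mixture with a change of variance by Wu and Yang (2020). Wang, Chai and Gao (2026) use a related moment matching.
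- Studentized Hermite statistics are classical tests of normality (Kiefer and Salmon, 1983).
- The interpolation argument in Corollary 2.1 is that of Markov and Stieltjes (see Karlin and Studden, 1966).

Section 2 states the results. Section 3 proves the lower bounds, Sections 4–7 prove the upper bounds, and Section 8 proves the deterministic lemmas.

## 2 Main results

Call a random variable *finite* if it is symmetric and takes finitely many values. Let $\mathcal M_m$ be the set of finite $Y$ with $EY^{2j}=\mu_j$ for $1\le j\le m$.

Let $He_N$ be the monic Hermite polynomial of degree $N$. Let $G_N$ be the Gauss–Hermite variable, which is carried by the zeros of $He_N$ and has the same moments as $Z$ up to order $2N-1$. Then $G_N\in\mathcal M_{N-1}$ and $EG_N^{2N}=\mu_N-N!$.

### 2.1 Dense case: $\rho_n=O(1)$

Define the thresholds

$$r_m=\sup_{Y\in\mathcal M_m}\frac{\|Y\|_p}{\|Y\|_q},\qquad r_\infty=\frac{\|Z\|_p}{\|Z\|_q}.$$

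For $m\ge2$ and $r_m<r<r_{m-1}$ put

$$\mathcal D_m(r)=\Big\{\frac{EY^{2m}-\mu_m}{\|Y\|_p^{2m}}:\ Y\in\mathcal M_{m-1},\ \|Y\|_p>r\|Y\|_q\Big\},\qquad d_m(r)=\inf_{D\in\mathcal D_m(r)}|D|.$$

The function $d_m$ is nondecreasing, so it is continuous outside a countable set.

**Lemma 2.1**

1. *One has $r_m\downarrow r_\infty$, with $r_1=\infty$ for $p>q$ and $r_1=1$ for $p\le q$. For $m\ge2$, $r_m<\infty$ if and only if $p\le\max(q,2m)$.*
2. *If $p\ne q$ and $p,q$ are not both even integers, then $r_m>r_\infty$ for all $m$. Hence infinitely many of the intervals $(r_m,r_{m-1})$ are nonempty.*
3. *If $m\ge2$, $q<2m$, $Y\in\mathcal M_{m-1}$ and $EY^{2m}\le\mu_m$, then $\|Y\|_p\le r_m\|Y\|_q$.*
4. *If $r_m<r<r_{m-1}$, then $0<d_m(r)<\infty$. The elements of $\mathcal D_m(r)$ are positive if $q<2m$, and have a common sign if $p=2$.*

**Theorem 1** *Let $\rho_n\to\rho<\infty$. If $\rho<r_\infty$, then $\beta_n^*(\alpha)\to1-\alpha$ for every sequence $\lambda_n$.*

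*Let instead $r_m<\rho<r_{m-1}$ for some $m\ge2$, and put*

$$u_n=\sqrt n\,\lambda_n^{2m}\,d_m(\rho)\big/\sqrt{(2m)!}.$$

1. *Lower bounds: $\beta_n^*(\alpha)\ge\Phi(t_\alpha-u_n)+o(1)$.*
2. *Upper bounds: $\beta_n^*(\alpha)\to0$ if $u_n\to\infty$. Further, if $d_m$ is continuous at $\rho$, and either $q<2m$ or $p=2$, then for every sequence $\lambda_n$*
$$\beta_n^*(\alpha)=\Phi(t_\alpha-u_n)+o(1).$$

So the critical radius is $\lambda_n\asymp n^{-1/(4m)}$. For $p>q$ the condition $q<2m$ holds automatically, by Lemma 2.1(1).

**Corollary 2.1** *Let $p=2$ and $\rho_n\to\rho\in(0,\infty)$.*

1. *Let $q<2$ and $\|G_{2l-1}\|_q<1/\rho<\|G_{2l+1}\|_q$ for some $l\ge1$. Then the critical radius is $n^{-1/(8l)}$.*
2. *Let $q=\infty$, and let $z_N$ be the largest zero of $He_N$. If $z_m<1/\rho<z_{m+1}$ for some $m\ge2$, then the critical radius is $n^{-1/(4m)}$.*

For example, let $p=2$ and $q=1$. With known $\sigma$ the critical radius is $n^{-1/4}$ for every $\rho$. With unknown $\sigma$ it is $n^{-1/8}$ for $\rho>\sqrt3$, and $n^{-1/16}$ for $1.5005\ldots<\rho<\sqrt3$. The next steps are $n^{-1/24},n^{-1/32},\dots$, and they accumulate at $\rho=\sqrt{\pi/2}$.

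*Proof of the Corollary.* 1. Let $t_1,\dots,t_l$ be the positive values of $G_{2l+1}^2$. Let $P$, of degree at most $2l$, interpolate $t^{q/2}$ at $0$ and doubly at each $t_i$. The derivative of order $2l+1$ of $t^{q/2}$ is positive. The remainder formula therefore gives $t^{q/2}\ge P(t)$ for $t\ge0$. For $Y\in\mathcal M_{2l}$ it follows that

$$E|Y|^q\ge EP(Y^2)=EP(G_{2l+1}^2)=E|G_{2l+1}|^q.$$

Thus $r_{2l}=1/\|G_{2l+1}\|_q$. Lemma 2.1(3) with $Y=G_{2l+1}$ gives $r_{2l+1}=r_{2l}$.

2. Put $z=z_{m+1}$ and $Q(y)=He_{m+1}(y)/(y-z)$. For $Y\in\mathcal M_m$, comparison with $G_{m+1}$ gives $E(Y-z)Q^2(Y)=0$ and $EQ^2(Y)>0$. Hence $\|Y\|_\infty\ge z$, with equality for $G_{m+1}$. So $r_m=1/z_{m+1}$. ∎

### 2.2 Sparse case with bounded amplitudes: $\rho_n\to\infty$, $b_n=O(1)$

Let $p>q$. For $j\ge2$ put

$$\gamma_j=\sup_{Y\in\mathcal M_{j-1}}\frac{\mu_j-EY^{2j}}{\|Y\|_q^{2j}}.$$

This is the largest deficit in the moment of order $2j$ that a signal of unit $q$-norm can have while its lower moments are Gaussian. The choice $Y=G_j$ shows that $\gamma_j>0$. Finiteness follows from a standard consequence of Hölder's inequality:

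$$EY^4\le C(EY^2)^2\quad\Longrightarrow\quad\|Y\|_t\ge c(t,C)\|Y\|_2,\qquad 0<t\le\infty.\tag{2.1}$$

For $q=2$ one has $\gamma_j=j!$, because $E\,He_j^2(Y)=EY^{2j}-\mu_j+j!$ on $\mathcal M_{j-1}$.

Put

$$f_j(b)=\begin{cases}\lambda^pb^{2j-p}-\gamma_j\nu^{2j},&2j\ne q,\\ (1+\gamma_j)\lambda^pb^{2j-p}-\gamma_j\nu^{2j},&2j=q,\end{cases}$$

and, with $f_+=\max(f,0)$,

$$u_n^2=n\min_{b\ge b_n}\sum_{j\ge2}\frac{(f_j(b))_+^2}{(2j)!}.\tag{2.2}$$

**Theorem 2** *Let $p>q$, $\rho_n\to\infty$ and $b_n=O(1)$. Then, with $u_n$ given by (2.2),*

$$\beta_n^*(\alpha)=\Phi(t_\alpha-u_n)+o(1).$$

**Corollary 2.2** *Assume the conditions of Theorem 2.*

1. *If $b_n\to b_0>0$ and $q\notin\{4,6,8,\dots\}$, then*
$$u_n^2\sim n\lambda_n^{2p}\min_{b\ge b_0}\ b^{-2p}\sum_{j\ge2,\ 2j>q}\frac{b^{4j}}{(2j)!}.$$
2. *Put $m=\max(2,\lceil p/2\rceil)$. Let $\bar q=q$ if $m=2$, and $\bar q=\max(q,2m-2)$ otherwise. With $\bar b=\lambda_n\rho_n^{\bar q/(p-\bar q)}$,*
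$$u_n\asymp\sqrt n\,\lambda_n^p\min(1,\bar b)^{2m-p}.$$

One expects an unknown variance to remove the first term of the series (1.3). Part 1 shows that it also removes every term with $2j<q$.

*Proof of the Corollary.* 1. By Lemma 3.3 below it suffices to consider bounded $b$ and finitely many $j$. Here $\lambda^p\asymp\nu^q\to0$. Hence $f_j<0$ for $2j<q$ and large $n$, while $\nu^{2j}=o(\lambda^p)$ for $2j>q$.

2. If $\bar b\le1$, take $b=C\bar b$ with $C$ large. Then $f_j(b)\le0$ for $2\le j<m$. If $\bar b>1$, take $b=\max(1,b_n)$. These choices give the upper estimate.

For all $b\ge b_n$ we have $f_m(b)\sim\lambda^pb^{2m-p}$, since $b\ge\lambda\gg\nu$. This gives the lower estimate when $b\ge c\bar b$. If $b<c\bar b$ with $c$ small, then $\bar q=2m-2>q$ and $f_{m-1}(b)\ge\frac12\lambda^pb^{2m-2-p}$. One of $b^{2m-2-p}$ and $b^{2m-p}$ is at least $1$, which completes the proof. ∎

### 2.3 Comparison with a known noise level

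**Theorem 3** *Let $p>q$ and $\beta_n(\alpha)\to\beta\in(0,1-\alpha)$.*

1. *Lower bounds: if $b_n=O(1)$, then $\liminf\beta_n^*(\alpha)>\beta$.*
2. *Upper bounds: let $b_n\to\infty$, and let either $nh_n/\log n\to\infty$ or $nh_n$ be an integer. Then $\beta_n^*(\alpha)\to\beta$.*

The condition on $nh_n$ is inherited from Ingster (1998, Theorem 3). Among our three theorems, only Theorem 3 relies on the results of that paper.

**Remark 2.1** Apart from the case $\rho<r_\infty$, the lower bounds use only two noise levels, $1$ and $1+o(1)$. They therefore remain valid when $\sigma$ is known to lie in a fixed, arbitrarily short interval.

**Remark 2.2** Theorem 1 does not cover limits $\rho$ equal to a threshold $r_m$ or $r_\infty$. If $q\ge2m$ and $p\ne2$, it gives the rate but only a one-sided bound on the constant.

## 3 Proofs of the lower bounds

All our claims may be checked along subsequences, and we pass to subsequences freely.

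### 3.1 Product priors

For a bounded symmetric variable $Y$, or for its law, write

$$M_j=EY^{2j},\qquad s^2=M_1,\qquad\omega^2=1+s^2,\qquad\Delta_j=M_j-\mu_js^{2j}.$$

For a vector $v$ these symbols refer to a uniformly chosen coordinate with a random sign.

Put $He_k(y;t)=E(y+i\sqrt t\,Z)^k$. This is a polynomial in $y$ and $t$, and $He_k(y;1)=He_k(y)$. Let $\kappa_j=E\,He_{2j}(Y;s^2)$, so that $\kappa_0=1$ and $\kappa_1=0$. The identity $E\,He_k(y+aZ;t)=He_k(y;t-a^2)$ gives

$$\Delta_j=\kappa_j+\sum_{l=2}^{j-1}\binom{2j}{2l}\mu_{j-l}s^{2(j-l)}\kappa_l,\qquad E\,He_{2j}\Big(\frac{Y+Z}{\omega}\Big)=\frac{\kappa_j}{\omega^{2j}},\tag{3.1}$$

where $Z$ is independent of $Y$.

**Lemma 3.1** *Let $\pi_n$ be symmetric laws on a fixed interval $[-B,B]$ with $\pi_n^{\otimes n}(V_n)\to1$. Assume that $M_J=O(\varepsilon)$ for some $J\ge1$, and that $\Delta_j/(\varepsilon\sqrt{(2j)!})\to\theta_j\in R$ for each $j\ge2$. Then, with $|\theta|^2=\sum_j\theta_j^2$,*

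$$\liminf\beta_n^*(\alpha)\ge\Phi(t_\alpha-|\theta|).$$

*Proof.* Compare $v=0$, $\sigma=\omega$ with $v\sim\pi_n^{\otimes n}$, $\sigma=1$. Let $g_n$ be the likelihood ratio of one coordinate, as a function of $x_i/\omega$. It grows at most exponentially, so it belongs to $L_2(d\Phi)$. By (3.1), the only nonzero orthonormal Hermite coefficients of $(g_n-1)/\varepsilon$ are

$$\kappa_j\big/\big(\varepsilon\omega^{2j}\sqrt{(2j)!}\big),\qquad j\ge2.$$

Since $s^{2J}\le M_J\to0$, (3.1) shows that they tend to $\theta_j$. For $j\ge J$,

$$|\kappa_j|\le2^j(M_j+\mu_js^{2j})\le C\varepsilon\,2^j\big(B^{2(j-J)}+\mu_js^{2(j-J)}\big).$$

As $\mu_j^2\le(2j)!$, this gives a square summable majorant once $s\le1/2$. So $\sqrt n(g_n-1)$ converges in $L_2(d\Phi)$ to a function $g$ of norm $|\theta|$. Dividing by $1+\sqrt{g_n}$ gives $\sqrt n(\sqrt{g_n}-1)\to g/2$ in $L_2(d\Phi)$.

Under this condition the log-likelihood ratio of the sample is asymptotically $N(-|\theta|^2/2,|\theta|^2)$ under the hypothesis (Le Cam's expansion; see van der Vaart and Wellner, 1996, Section 3.10). The Neyman–Pearson lemma and $\pi_n^{\otimes n}(V_n)\to1$ complete the proof. ∎

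We shall need to adjust moments exactly. Call a finite $Y$ *$m$-flexible* if $|Y|$ takes at least $m+1$ values. By invertibility of the Vandermonde matrix, any small change of $(EY^2,\dots,EY^{2m})$ is then realized by a proportionally small change of the probabilities of these values.

**Lemma 3.2** *Let $m\ge2$. Let $Y_n$ be finite, with $EY_n^{2l}\to\mu_l$ for $l<m$ and $EY_n^{2m}-\mu_m\to D\in R$. For each $\delta\in(0,1)$ and large $n$ there is an $m$-flexible $Y_n'\in\mathcal M_{m-1}$ such that*

$$E(Y_n')^{2m}-\mu_m=(1-\delta^2)^mD,\qquad\lim_{\delta\to0}\limsup_n\Big|\frac{\|Y_n'\|_t}{\|Y_n\|_t}-1\Big|=0\quad(t=p,q).$$

*In particular, if $D=0$, then*

$$\limsup\|Y_n\|_p/\|Y_n\|_q\le r_m.\tag{3.2}$$

Next, let $U_J(\lambda,\nu)$ be the value of $u_n$ in (2.2) for the radii $\lambda,\nu$ when the sum is restricted to $j\le J$. We allow $J=\infty$. Let $j_0$ be the least integer with $j_0\ge2$ and $2j_0>p$.

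**Lemma 3.3** *Assume the conditions of Theorem 2. For large $n$ and all $J\in[j_0,\infty]$, the minimizers defining $U_J$ are bounded by a constant $B$ that depends only on $p,q$ and $\sup b_n$. Moreover,*

$$\lim_{J\to\infty}\liminf_{a\downarrow1}\liminf_n\frac{U_J(\lambda/a,a\nu)}{u_n}\ge1,\qquad\limsup_{a\downarrow1}\limsup_n\frac{U_\infty(a\lambda,\nu/a)}{u_n}\le1.$$

Lemmas 3.2 and 3.3 are proved in Section 8.

### 3.2 Theorems 1 and 3

Let $\rho<r_\infty$; then $q<\infty$. Choose $a>1$ with $a\rho<r_\infty$, and take independent $v_i\sim N(0,s^2)$ with $s=a\lambda/\|Z\|_p$. By the law of large numbers, $v\in V_n$ with probability tending to one. The vector $v+\xi$ has exactly the null law with $\sigma^2=1+s^2$. Hence $\beta_n^*(\alpha)\to1-\alpha$.

Let $r_m<\rho<r_{m-1}$. We may assume that $\lambda^{2m}=O(\varepsilon)$. Take $Y\in\mathcal M_{m-1}$ and $a>1$ with $\|Y\|_p>a\rho\|Y\|_q$. Let $\pi_n$ be the law of $a\lambda Y/\|Y\|_p$. Again $\pi_n^{\otimes n}(V_n)\to1$. Further, $\Delta_j=0$ for $j<m$, $\Delta_j=o(\varepsilon)$ for $j>m$, and

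$$\Delta_m=(a\lambda)^{2m}(EY^{2m}-\mu_m)/\|Y\|_p^{2m}.$$

Apply Lemma 3.1, let $a\downarrow1$, and optimize over $Y$. This proves the lower bounds in Theorem 1.

For Theorem 3(1), take $b,h$ from (1.3). Since $u_n^0\asymp1$, we have $b\le B$, $hb^2=O(\varepsilon)$ and $nh\to\infty$. For $a>1$ the law $\pi_n=\pi(ab,a^{-(p+q)/2}h)$ satisfies both moment constraints with a fixed relative margin. So $\pi_n^{\otimes n}(V_n)\to1$. For this law $\Delta_j=M_j+o(\varepsilon)$ for all $j\ge2$.

Lemma 3.1 with $a\downarrow1$ now gives the lower bound obtained by deleting the term $j=1$ from (1.3). That term is at least the fraction $B^4/(2(\cosh B^2-1))$ of the whole sum. This proves Theorem 3(1).

### 3.3 Theorem 2

We may assume that $u_n=O(1)$. Fix $a>1$ close to $1$, and put $\lambda'=a\lambda$, $\nu'=\nu/a$. Let $b\le B$ be a minimizer for $U_\infty(\lambda',\nu')$, and let $f_j'$ be the corresponding values $f_j(b)$. By Lemma 3.3, $(f_j')_+=O(\varepsilon)$ for each $j$. Put

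$$h=(\lambda'/b)^p,\qquad S_t=hb^t.$$

Then $h\to0$, $b/\nu\to\infty$, $S_p=(\lambda')^p$ and $S_q\le(\nu')^q$.

If $nh$ is bounded, so is $R_{1,n}$. The $2n$ vectors $\pm R_{1,n}e_i$ belong to $V_n$, because $V_n$ is nonempty. The uniform prior on them has $\chi^2$-divergence $(\cosh R_{1,n}^2-1)/n\to0$, and so $\beta_n^*(\alpha)\to1-\alpha$. We may therefore assume that $nh\to\infty$.

We shall construct priors satisfying the conditions of Lemma 3.1 and

$$|\Delta_j|\le(f_j')_++o(\varepsilon)\quad\text{for every }j\ge2.\tag{3.3}$$

Then $|\theta|\le\liminf U_\infty(\lambda',\nu')$, and Lemma 3.3 gives the lower bound.

For $j\ge2$ with $2j\ge p$ we have $S_{2j}\ge\lambda^{2j}\gg\nu^{2j}$. Hence $S_{2j}=O(\varepsilon)$ and $\nu^{2j}=o(\varepsilon)$ for such $j$. For any $j\ge2$ with $\nu^{2j}=o(\varepsilon)$ we have

$$S_{2j}\le(f_j')_++o(\varepsilon).\tag{3.4}$$

If $\nu^4=o(\varepsilon)$, the law $\pi(b,h)$ meets all the requirements, since for it $\Delta_j=S_{2j}(1-\mu_jh^{j-1})$.

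Otherwise, along a subsequence, there is $m\ge2$ with $\nu^{2m}\ge c\varepsilon$ and $\nu^{2m+2}=o(\varepsilon)$. The part of the moment of order $2m$ that must be cancelled is

$$A=S_{2m}-(f_m')_+=\begin{cases}\min\big(S_{2m},\ \gamma_m(\nu')^{2m}\big),&2m\ne q,\\ \min\big(S_q,\ \gamma_m((\nu')^q-S_q)\big),&2m=q.\end{cases}$$

Thus $S_{2m}=A+O(\varepsilon)=O(\nu^{2m})$. Since $b/\nu\to\infty$, it follows that $S_t=o(\nu^t)$ for all $t<2m$. We claim that

$$(A/\gamma_m)^{q/(2m)}+S_q\le(\nu')^q+o(\nu^q).\tag{3.5}$$

For $2m=q$ this follows from the formula for $A$. For $2m>q$ it follows from $S_q=o(\nu^q)$. For $2m<q$ it follows from $A\le S_qb^{2m-q}=o(\nu^{2m})$.

Assume that $A/\nu^{2m}\to A_0$. We choose an $m$-flexible $Y\in\mathcal M_{m-1}$ and a constant $k>0$ as follows.

- If $A_0>0$, let $Y$ nearly attain $\gamma_m$. It can be taken $m$-flexible by Lemma 3.2, applied to a constant sequence. Define $k$ by $k^{2m}(\mu_m-EY^{2m})=A_0$.
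- If $A_0=0$, take $Y=G_{2m+2}$ and a small $k$.

Put $s=k\nu$. By (3.5), in both cases the choice can be made so that

$$A/s^{2m}\to\mu_m-EY^{2m},\qquad\limsup\ (s^qE|Y|^q+S_q)/\nu^q<1.\tag{3.6}$$

Changing the probabilities of the values of $Y$ by $o(1)$, we obtain $Y_n$ with

$$(1-h)EY_n^{2l}=\mu_l-S_{2l}/s^{2l}\quad(1\le l<m),\qquad(1-h)EY_n^{2m}=\mu_m-A/s^{2m}.$$

Now let

$$\pi_n=(1-h)\,\mathrm{Law}(sY_n)+\tfrac h2(\delta_b+\delta_{-b}).$$

This law has variance $s^2$. It satisfies $\Delta_l=0$ for $l<m$ and $\Delta_m=(f_m')_+$. For $j>m$, both $M_j$ and $\Delta_j$ equal $S_{2j}+o(\varepsilon)$. So (3.4) gives (3.3), and $M_{m+1}=O(\varepsilon)$.

Finally, the dense coordinates are $O(\nu)$, and the number of spikes is $nh(1+o_P(1))$. Together with $S_p=a^p\lambda^p$ and (3.6), this gives $\pi_n^{\otimes n}(V_n)\to1$. All lower bounds are now established.

## 4 A common scheme for the upper bounds

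Put

$$\hat\sigma=\|x\|_2,\qquad y_i=x_i/\hat\sigma,\qquad T_j=\frac{1}{\sqrt{n(2j)!}}\sum_iHe_{2j}(y_i).$$

For $J\ge2$ and $L>0$ consider the event

$$\mathcal A=\mathcal A_{J,L}=\Big\{\|y\|_{4J}\le L,\ \max_{2\le j\le J}|T_j|\le L\Big\}.$$

Our tests depend only on $y$ and reject outside $\mathcal A$. We may therefore compute with $\sigma=1$.

Call a sequence of vectors $v=v^{(n)}$ *$J$-hidden* if $s\to0$ and $\Delta_j=O(\varepsilon)$ for $2\le j\le J$.

**Lemma 4.1** *Let $\liminf\rho_n>r_J$, $v\in V_n$ and $\liminf P_v(\mathcal A)>0$. Then $v$ is $J$-hidden, and*

$$\Big(T_j-\frac{\Delta_j}{\varepsilon\sqrt{(2j)!}}\Big)_{2\le j\le J}\Rightarrow N(0,I).\tag{4.1}$$

*Relation (4.1) also holds for $v=0$, and $\lim_{L\to\infty}\liminf_nP_0(\mathcal A_{J,L})=1$.*

*Proof.* Put $z_i=x_i/\omega$ and $e=\hat\sigma^2/\omega^2-1$. For every $v$ we have $Ee=0$ and $Ee^2\le4/n$. Thus

$$\hat\sigma/\omega=1+O_P(\varepsilon).\tag{4.2}$$

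Since $P_v(\mathcal A)$ stays positive, the triangle inequality gives $\|v\|_{4J}=O(\omega)$. Hence the empirical moments of $z$ of order at most $2J$ have bounded means and variances $O(1/n)$. By (3.1) and (4.2),

$$n^{-1}\sum_iHe_{2j}(y_i)=n^{-1}\sum_iHe_{2j}(z_i)+O_P(\varepsilon)=\kappa_j\omega^{-2j}+O_P(\varepsilon).$$

Using $\mathcal A$ again, we get $\kappa_j=O(\varepsilon\omega^{2j})$. Then $\Delta_j=O(\varepsilon\omega^{2j})$ for $j\le J$, by (3.1).

If $s$ stayed away from zero along a subsequence, the moments of $v/s$ up to order $2J$ would tend to the Gaussian ones. By (3.2) this contradicts $\liminf\rho_n>r_J$. So $v$ is $J$-hidden, and $\kappa_j=\Delta_j+o(\varepsilon)$.

Next use the identity

$$(1+e)^jHe_{2j}(y_i)=\sum_{l=0}^j\binom{2j}{2l}\mu_l(-e)^lHe_{2j-2l}(z_i).$$

For $j\ge2$ the average of $He_{2j-2}(z_i)$ is $O_P(\varepsilon)$. So the terms with $l\ge1$ have averages $O_P(\varepsilon^2)$. Replacing $y_i$ by $z_i$ therefore changes $T_j$ by $o_P(1)$. Finally,

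$$\mathrm{Var}\big(He_{2j}(z_i)-He_{2j}(\xi_i)\big)\le C\big(s^4+v_i^2+v_i^{4j-2}\big).$$

The average of the right side tends to zero, because $\|v\|_2\to0$ and $\|v\|_{4J}=O(1)$. The central limit theorem for the variables $He_{2j}(\xi_i)$ gives (4.1). The same computation applies to $v=0$, where also $\|y\|_{4J}\to\|Z\|_{4J}$ in probability. ∎

**Lemma 4.2** *Let $\liminf\rho_n>r_J$. Let $w=(w_2,\dots,w_J)$ be unit vectors, which may depend on $n$. Suppose that every $J$-hidden sequence $v\in V_n$, along any subsequence, satisfies*

$$\sum_{j=2}^J\frac{w_j\Delta_j}{\varepsilon\sqrt{(2j)!}}\ge\zeta_n-o(1).$$

*Then $\beta_n^*(\alpha)\le\Phi(t_\alpha-\zeta_n)+o(1)$.*

*Proof.* Fix $\alpha'<\alpha$. Reject if $\mathcal A_{J,L}$ fails or if $\sum_jw_jT_j>t_{\alpha'}$. For large $L$ and $n$ the level is at most $\alpha$.

Take a sequence of nearly worst alternatives. Along subsequences with $P_v(\mathcal A)\to0$ the error tends to zero. Along subsequences with $\liminf P_v(\mathcal A)>0$ it is at most $\Phi(t_{\alpha'}-\zeta_n)+o(1)$, by Lemma 4.1. Now let $\alpha'\uparrow\alpha$. ∎

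## 5 Upper bounds for $\rho_n=O(1)$

The following lemma is proved in Section 8.

**Lemma 5.1** *Let $m\ge2$ and $r_m<r_{m-1}$. Let $W_n$ be finite, with $\|W_n\|_p=1$, $\|W_n\|_q=O(1)$, $\Delta_m(W_n)=O(1)$ and $EW_n^2\to0$. Then $p=2m>q$ and $\Delta_m(W_n)\to1$.*

If $u_n\to0$, the upper bound in Theorem 1 is trivial. So let $\lambda^{2m}\ge c\varepsilon$. Fix $r\in(r_m,\rho)$, and let $v\in V_n$ be $m$-hidden. Put $t=\|v\|_p\ge\lambda$. The sequence $\Delta_m/t^{2m}$ is bounded. Along a subsequence it converges to some $D$, and one of two cases occurs.

Suppose first that $s/t$ is bounded away from zero. Then $\Delta_m/s^{2m}=O(1)$. Since $s\to0$, also $\Delta_l/s^{2l}\to0$ for $l<m$. Apply Lemma 3.2 to $v/s$. For small $\delta$ and large $n$ the corrected variables satisfy $\|Y_n'\|_p>r\|Y_n'\|_q$. Letting $\delta\to0$, we see that $D$ lies in the closure of $\mathcal D_m(r)$.

Suppose next that $s/t\to0$. Lemma 5.1, applied to $v/t$, gives $p=2m>q$ and $D=1$. In this case $\mathcal D_m(r)\subset(0,1)$, so $D\ge d_m(r)$.

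In both cases $|D|\ge d_m(r)>0$. If $u_n\to\infty$, then $D=0$, a contradiction. So there are no hidden sequences in that case, and Lemma 4.2 gives $\beta_n^*(\alpha)\to0$.

Now let $u_n=O(1)$, and let $q<2m$ or $p=2$. Take $w_m=\pm1$ equal to the common sign of $\mathcal D_m(r)$, and $w_j=0$ for $j<m$. We have shown that

$$w_m\Delta_m\ge(d_m(r)-o(1))\lambda^{2m}.$$

Apply Lemma 4.2 and let $r\uparrow\rho$. Theorem 1 follows.

## 6 Upper bounds for $\rho_n\to\infty$, $b_n=O(1)$

Fix a finite $J\ge j_0$ and $a>1$. Note that $r_J<\infty$. Let $v\in V_n$ be $J$-hidden.

Split $v=v'+v''$, where $v'$ keeps the coordinates with $|v_i|>\nu\sqrt{\rho_n}$. Put $S_t=\|v'\|_t^t$ and $\eta=\|v''\|_q$. Since $\nu\sqrt{\rho_n}=o(\lambda)$,

$$S_p\ge(1-o(1))\lambda^p,\qquad S_q+\eta^q\le\nu^q.\tag{6.1}$$

**The dense part.** We claim that for $2\le j\le J$

$$\Delta_j\ge S_{2j}-\gamma_j\eta^{2j}-o(\nu^{2j})-o(\varepsilon).\tag{6.2}$$

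By definition, $\Delta_j=S_{2j}+\|v''\|_{2j}^{2j}-\mu_js^{2j}$. So (6.2) is clear if $s^{2j}=o(\varepsilon)$.

Let $s^{2j}\ge c\varepsilon$. Then $v/s$ has a bounded moment of order $2j$, and its lower even moments tend to the Gaussian ones. By (2.1), $s=O(\nu)$. The truncation level for $v/s$ therefore tends to infinity. By uniform integrability, the lower even moments of $v''/s$ also tend to the Gaussian ones. Lemma 3.2 and the definition of $\gamma_j$ give

$$\mu_j-\|v''/s\|_{2j}^{2j}\le\gamma_j(\eta/s)^{2j}+o(1).$$

Multiplying by $s^{2j}=O(\nu^{2j})$ proves (6.2).

**The spikes.** Define $b$ by

$$\log b=\frac{\sum_i|v_i'|^p\log|v_i'|}{\sum_i|v_i'|^p},$$

where the sums run over the nonzero coordinates. Jensen's inequality gives

$$S_t\ge S_p\,b^{t-p}\quad\text{for all }t>0.\tag{6.3}$$

Let $\tilde f_j$ and $\tilde b_n$ correspond to the radii $(\lambda/a,a\nu)$. For large $n$, (6.1) and (6.3) with $t=q$ give $b\ge\tilde b_n$. In (6.2) use $\eta\le\nu$ if $2j\ne q$, and $\eta^q\le\nu^q-S_q$ if $2j=q$. Since $\gamma_j>0$, the factor $a$ absorbs the term $o(\nu^{2j})$. With (6.3) we obtain

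$$\Delta_j\ge\tilde f_j(b)-o(\varepsilon),\qquad2\le j\le J.\tag{6.4}$$

**The weights.** Each function $F_j(z)=\tilde f_j(e^z)/(\varepsilon\sqrt{(2j)!})$ is smooth and convex. Let $z_*$ minimize $F=\sum_{j=2}^J(F_j)_+^2$ over $z\ge\log\tilde b_n$. Put

$$U=U_J(\lambda/a,a\nu)=\sqrt{F(z_*)},\qquad w_j=(F_j(z_*))_+/U.$$

Here $U>0$ for large $n$, since $F_{j_0}>0$.

The function $\sum_jw_jF_j$ is convex. At $z_*$ it has the value $U$ and the derivative $F'(z_*)/(2U)$. So it also attains its minimum over $z\ge\log\tilde b_n$ at $z_*$. By (6.4),

$$\sum_{j=2}^J\frac{w_j\Delta_j}{\varepsilon\sqrt{(2j)!}}\ge U-o(1).$$

The weights do not depend on $v$. Lemma 4.2 gives $\beta_n^*(\alpha)\le\Phi(t_\alpha-U)+o(1)$. Let $a\downarrow1$ and then $J\to\infty$, and use Lemma 3.3. Theorem 2 follows.

## 7 Upper bounds for $b_n\to\infty$

### 7.1 The tests for a known noise level

Assume the conditions of Theorem 3(2), and put $V_n^+=V_n(\lambda_n(1-b_n^{-3}),\nu_n)$. This changes $b_n$ and $h_n$ by factors $1+O(b_n^{-3})$.

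We use the following facts from Ingster (1998): Theorems 1–3, the continuity property in his Section 3, and his relations (2.17), (4.32) and (4.33). Along a subsequence, for some $c>0$,

$$b_n^2=O(\log n),\qquad\sqrt n\,h_n\le e^{-cb_n^2}.\tag{7.1}$$

Further, $\beta_n(\alpha')\to\beta(\alpha')$ for all $\alpha'\in(0,1)$, where $\beta(\cdot)$ is continuous. For $\sigma=1$ there are tests of asymptotic level $\alpha'$ whose maximal error over $V_n^+$ is at most $\beta(\alpha')+o(1)$. They have one of two forms.

(i) Reject if $\max_i|x_i|>H_n$. Here $H_n\sim b_n\sim\sqrt{2\log n}$.

(ii) Reject if $\max_i|x_i|>H_n$ or $\sum_i\ell(x_i)>K_n$, where

$$\ell(t)=\log(1-h+he^{-b^2/2}\cosh bt).$$

Here $b/b_n$ and $h/h_n$ are $1+O(b_n^{-3})$, $n\Phi(-H_n)\to0$, $K_n$ converges, and $\sum_i\ell(\xi_i)$ has a continuous limit law. Lowering $H_n$ if necessary, we may assume $H_n\le\sqrt{2\log n}$.

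We apply the same test to $y=x/\hat\sigma$, with the thresholds $H_n-H_n^{-2}$ and $K_n-\delta$ for a fixed $\delta>0$. We also reject outside $\mathcal A_{J,L}$, where $2J\ge\max(p,4)$.

By Lemma 4.1 it suffices to study $v=0$ and $J$-hidden $v\in V_n$. For these, (2.1) gives $s=O(\nu+\varepsilon^{1/4})$, and (7.1) gives $\nu=O(\varepsilon^{1/q})$. Hence, for some $c>0$,

$$M_J=O(\varepsilon),\qquad s=O(n^{-c}),\qquad\hat\sigma=1+O_P(n^{-c}).$$

Let $I=\{i:|v_i|>e^{-b_n}\}$, and let $v'$ be $v$ with the coordinates outside $I$ set to zero. For $v\in V_n$ we have $\|v-v'\|_p^p\le e^{-(p-q)b_n}\nu^q$, so $v'\in V_n^+$. Also

$$\sum_{i\in I}v_i^{2j}\le e^{2Jb_n}nM_J=O(\sqrt n\,e^{2Jb_n}),\qquad0\le j\le J.\tag{7.2}$$

### 7.2 The small coordinates

In case (ii) we prove that

$$\sum_{i\notin I}\big(\ell(y_i)-\ell(\xi_i)\big)=o_P(1).\tag{7.3}$$

Put $k(t)=he^{-b^2/2}\cosh(bt)/(1-h)$ and $W=\log(1+k)$, so that $\ell=W+\log(1-h)$. Differentiation gives

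$$|\ell^{(l)}|\le C_lb^l\min(1,k)\quad(l\ge1),\qquad|W'|\le bW.\tag{7.4}$$

Tightness of $\sum_i\ell(\xi_i)$ keeps the affinity $(Ee^{\ell(Z)/2})^n$ away from zero. So $nE(e^{\ell(Z)/2}-1)^2=O(1)$. Since $nh^2\to0$, this implies

$$nE\min(1,k(Z))^2=O(1).\tag{7.5}$$

First replace $\hat\sigma$ by $\omega$. By (4.2), $|\hat\sigma-\omega|\le b\varepsilon$ with probability tending to one. For $i\notin I$, (7.4) gives

$$E\sup_{|t-\omega|\le b\varepsilon}\Big|\frac{d}{dt}\ell(x_i/t)\Big|=O(hb^2).$$

The replacement therefore costs $O_P(\sqrt n\,hb^3)=o_P(1)$.

Next consider the variance of $\sum_{i\notin I}(\ell(x_i/\omega)-\ell(\xi_i))$. On the event $|\xi_i|\le\log n$, the $i$-th term is at most

$$Cb(|v_i|+s^2\log n)\min(1,k(\xi_i))$$

in absolute value. The complementary events contribute $o(1)$ to the variance, since $\ell$ is $b$-Lipschitz. By (7.5) the variance is $O(b^2(s^2+s^4\log^2n))+o(1)=o(1)$.

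It remains to bound the mean. Put $g(t)=E\ell((Z+t)/\omega)$. Then $Eg(sZ)=E\ell(Z)$, so the mean equals $\sum_{i\notin I}(g(v_i)-Eg(sZ))$. The function $g$ is even, and $|g^{(l)}(t)|\le C_lhb^le^{b|t|}$ for $l\ge1$.

Expand $g$ at zero with a remainder of order $2J$. The remainders contribute $O(nhb^{2J}M_J)$. For $1\le j<J$, the coefficient $g^{(2j)}(0)/(2j)!$ is multiplied by

$$n\Delta_j-\sum_{i\in I}v_i^{2j}+|I|\mu_js^{2j}=O(\sqrt n\,e^{2Jb_n}),$$

where we used (7.2). So the mean is $O(\sqrt n\,hb^{2J}e^{2Jb_n})$, which tends to zero by (7.1). This proves (7.3).

### 7.3 Comparison of the two tests

For $v=0$, relation (7.3) and $\Phi(-H_n+2H_n^{-2})\sim\Phi(-H_n)$ control the level. If $\alpha'<\alpha$, $\delta$ is small and $L$ is large, the new test has level at most $\alpha$ for large $n$.

Let $v\in V_n$ be $J$-hidden. We show that, outside an event of probability $o(1)$, the new test rejects whenever the old test rejects at $v'+\xi$.

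Suppose that $|v_i'+\xi_i|>H_n$. If $i\in I$, then $|y_i|>H_n/\hat\sigma>H_n-H_n^{-2}$. In case (i) the same conclusion holds for $i\notin I$, because $e^{-b_n}=o(H_n^{-2})$. In case (ii) an exceedance outside $I$ has probability $o(1)$.

Suppose that $\sum_i\ell(v_i'+\xi_i)>K_n$. Write this sum as $X+Y$, where

$$X=\sum_{i\in I}W(x_i)\ge0,\qquad Y=\sum_i\ell(\xi_i)-\sum_{i\in I}W(\xi_i).$$

The last sum has mean $O(|I|h)=o(1)$, so $Y=O_P(1)$. We may assume that $\max_i|y_i|\le H_n$, since otherwise the new test rejects. Then (7.4) gives $W(y_i)\ge(1-o_P(1))W(x_i)$ uniformly in $i$. By (7.3),

$$\sum_i\ell(y_i)\ge(1-o_P(1))X+Y-o_P(1)\ge K_n-o_P(1).$$

So the new test rejects in this case too.

Thus $\limsup\beta_n^*(\alpha)\le\beta(\alpha')$. Let $\alpha'\uparrow\alpha$ and recall that $\beta_n^*\ge\beta_n$. Theorem 3 follows.

## 8 Proofs of Lemmas 2.1, 3.2, 3.3 and 5.1

**Lemma 3.2.** The cumulants of $Y_n$ of orders $2,4,\dots,2m$ tend to $(1,0,\dots,0,D)$. We look for

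$$Y_n'=\sqrt{1-\delta^2}\,Y_n+\delta X_n,$$

with $X_n$ independent of $Y_n$, whose cumulants of these orders equal $(1,0,\dots,0,(1-\delta^2)^mD)$.

The cumulants required of $X_n$ tend to the Gaussian ones. Since $G_{2m+2}$ is $m$-flexible, for large $n$ they are realized by a symmetric $X_n$ with the same values as $G_{2m+2}$. Then $Y_n'$ has the stated moments. It takes at least $2m+2$ values, so it is $m$-flexible.

The variables $X_n$ are bounded by a constant depending only on $m$. By (2.1), $\|Y_n\|_t$ is bounded away from zero. The triangle inequality for $\|\cdot\|_t^{\min(t,1)}$ gives the statement on norms. If $D=0$, then $Y_n'\in\mathcal M_m$, and (3.2) follows. ∎

**Lemma 2.1, parts 1–3.** 1. The sets $\mathcal M_m$ decrease. If $Y_m\in\mathcal M_m$, the method of moments gives $\|Y_m\|_t\to\|Z\|_t$ for all $0<t\le\infty$. Hence $r_m\downarrow r_\infty$. The values of $r_1$ follow from Lyapunov's inequality and the laws $\pi(h^{-1/2},h)$, $0<h\le1$.

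Let $m\ge2$. If $p\le q$, then $r_m\le1$. If $p\le2m$, then $r_m<\infty$ by (2.1). If $\max(q,2m)<t<p$, mix the law of $G_{m+1}$ with mass $K^{-t}$ at $\pm K$, and let $K\to\infty$. The moments up to order $2m$ and the $q$-norm converge, while the $p$-norm diverges. By (3.2), $r_m=\infty$.

2. For $q=\infty$ we have $r_m>0=r_\infty$. Let $q<\infty$, and let $t$ be one of $p,q$ that is not an even integer. On $[1,2]$, the function $y^t$ is not in the span of $1,y^2,\dots,y^{2m}$ and the other of the two powers.

A small even perturbation of the Gaussian density on $1\le|y|\le2$ can therefore move $E|Y|^t$ in either direction while fixing these other moments. Choose the direction that increases $\|Y\|_p/\|Y\|_q$. Approximate the resulting law by finite ones and apply (3.2).

3. Mix the law of $Y$ with mass $(\mu_m-EY^{2m})K^{-2m}$ at $\pm K$, and let $K\to\infty$. The moments up to order $2m$ tend to the Gaussian ones. The $q$-norm tends to $\|Y\|_q$, and the lower limit of the $p$-norm is at least $\|Y\|_p$. Apply (3.2). ∎

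**Lemma 5.1.** We have $W_n\to0$ in probability and $E|W_n|^p=1$. So no norm of $W_n$ of order greater than $p$ is bounded. The norms of orders $q$ and $2m$ are bounded, and hence $p\ge\max(q,2m)$.

The inequality $r_m<r_{m-1}$ excludes $p=q$ and gives $r_m<\infty$. By Lemma 2.1(1), $p=2m>q$. Then $\Delta_m(W_n)=1-\mu_m(EW_n^2)^m\to1$. ∎

**Lemma 2.1, part 4.** The set $\mathcal D_m(r)$ is nonempty since $r<r_{m-1}$. Suppose that $d_m(r)=0$, and let $Y_n$ be a minimizing sequence. Lemma 5.1, applied to $Y_n/\|Y_n\|_p$ along subsequences, shows that $\|Y_n\|_p$ is bounded. So $EY_n^{2m}\to\mu_m$, and (3.2) gives $r\le r_m$, a contradiction.

For $q<2m$, positivity follows from part 3. For $p=2$, the admissible laws are those in $\mathcal M_{m-1}$ with $\|Y\|_q<1/r$. They form a convex set, on which the functional is affine. So $\mathcal D_m(r)$ is an interval that does not contain zero. ∎

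**Lemma 3.3.** For each fixed $j\ge2$ with $2j\ge p$ we have, uniformly in $b\ge b_n$,

$$f_j(b)=(1-o(1))\lambda^pb^{2j-p},\tag{8.1}$$

because $b_n\ge\lambda\gg\nu$. At $b=\max(1,b_n)$ the sum in (2.2) is $O(\lambda^{2p})$. By (8.1) with $j=j_0$, the minimizers exist and are bounded by some $B$, uniformly in $J\ge j_0$.

For $b\le B$ and $j>j_0$ we have $(f_j)_+\le2B^{2(j-j_0)}f_{j_0}$. Hence, for large $n$,

$$U_J\le U_\infty\le(1+\delta_J)U_J,\qquad\text{where }\delta_J\to0\text{ as }J\to\infty.\tag{8.2}$$

The same holds, uniformly, for the radii $(a\lambda,\nu/a)$ with $1/2\le a\le2$.

Now fix a finite $J$ and $t>1$. Replacing $b$ by $tb$ gives

$$U_J(t\lambda,t\nu)\le t^{2J}U_J(\lambda,\nu).$$

Choose $c>0$ such that $ck\le p-k$ for $k=q$ and for all positive even integers $k<p$. Replace $(\nu,b)$ by $(t^{-c}\nu,tb)$, keeping $\lambda$ fixed. The constraint on $b$ is preserved. For $2j<p$ the new value of $f_j$ is at most $t^{-2jc}$ times the old one. For $2j\ge p$ we use (8.1). This gives

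$$U_J(\lambda,t^{-c}\nu)\le(1+o(1))\,t^{2J}U_J(\lambda,\nu).$$

The last two inequalities combine to

$$U_J(a\lambda,\nu/a)\le(1+o(1))\,a^{2J(1+2/c)}U_J(\lambda,\nu).$$

Apply this to the radii $(\lambda,\nu)$ and to $(\lambda/a,a\nu)$. Together with (8.2) and the obvious inequality $U_J(\lambda/a,a\nu)\le u_n$, it yields both limit relations. ∎
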